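\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts,bm,enumitem,geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Un}{\mathbb{U}_n}
\newcommand{\I}{\mathbb{I}}
\newcommand{\X}{\bm{X}}
\newcommand{\W}{\bm{W}}
\newcommand{\x}{\bm{x}}
\newcommand{\avg}{\operatorname{avg}}

\title{Identification and minimax rates for variable importance when treatment effects are monotone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Treatment effect variable importance measures (TE-VIMs) record how much the mean-squared error in predicting the individual treatment effect grows when covariates are withheld. We ask which other losses could be used, and how accurately the resulting measures can be estimated. We show that a bounded, equicontinuous loss gives an identified measure exactly when that measure is a difference of expectations of a convex function $\psi$ of conditional average treatment effects (CATEs). We then find the minimax exponent of every such measure in a randomized trial with $p\geq3$ covariates, when the CATEs are monotone but possibly discontinuous and the covariate law is unknown, with a Lipschitz copula density. If $\psi$ is a polynomial of degree $k$, the minimax rate is $n^{-(kp+1)/[p\{(k-1)p+2\}]}$. For every other $\psi$, including the one that measures importance for treatment decisions, it is $n^{-1/p+o(1)}$. The TE-VIM, which has $k=2$, is therefore the only identified measure, up to scale, with the fastest rate. Our estimator uses an initial CATE estimate to decide where a higher-order correction should be concentrated. With two covariates it is efficient without the usual $n^{-1/4}$ condition. When the propensity score is unknown and monotone the advantage disappears: every measure, and the average treatment effect itself, has exponent $1/p$.
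\end{abstract}

Keywords: Causal inference; Effect modification; Higher-order influence functions; Isotonic regression.

\section{Introduction}

Once a treatment is thought to act differently in different patients, it is natural to ask which patient characteristics account for the difference. Write $\Delta=Y^1-Y^0$ for the individual treatment effect (ITE), $\tau(\X)=E(\Delta|\X)$ for the conditional average treatment effect (CATE) given $p$ covariates, and $\tau_s(\X)=E(\Delta|\X_{-s})$ for the CATE when the covariates with index in $s$ are withheld. \citet{Hines} proposed the treatment effect variable importance measure (TE-VIM)
\[
\Theta_s=E\{\tau(\X)^2\}-E\{\tau_s(\X)^2\},
\]
which is the growth in the mean-squared error (MSE) of predicting $\Delta$. They observed that this growth is identified even though the MSE is not. They also gave an estimator that is efficient when $\tau$ and $\tau_s$ are learned faster than $n^{-1/4}$. Withholding all covariates gives the variance of the treatment effect (VTE) of \citet{Levy}.

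That work leaves two questions open. The first is whether squared error is a convenience or a necessity, since the general framework of \citet{Williamson} admits many other losses. The second is what can be achieved when the $n^{-1/4}$ condition fails. Minimax theory for problems of this kind has mostly been developed under H\"older smoothness \citep{Bickel,Robins08,Kennedy24,Liu}. Smoothness fits TE-VIMs poorly. It depends on the scale on which each covariate is recorded, which the estimand does not, and it excludes abrupt changes between subgroups. Monotonicity has neither drawback. It expresses the belief that benefit does not fall as, say, a biomarker or disease severity rises. However, a monotone CATE can only be learned with MSE of order $n^{-1/p}$ \citep{Han19}, so the $n^{-1/4}$ condition cannot be guaranteed once $p\geq2$.

We answer the first question in general and the second under monotonicity. Every identified measure has the form $\Theta_s^\psi=E\psi\{\tau(\X)\}-E\psi\{\tau_s(\X)\}$ with $\psi$ convex. In a trial with $p\geq3$, its minimax exponent depends on $\psi$ only through its degree $k$ as a polynomial, and equals $\alpha(k,p)$, where
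\begin{equation}\label{alpha}
\alpha(k,d)=\frac{k+1/d}{(k-1)d+2}=\frac1d+\frac{d-1}{d\{(k-1)d+2\}},\qquad \alpha(\infty,d)=\frac1d .
\end{equation}
Here $k=\infty$ when $\psi$ is not a polynomial. The exponent falls strictly with $k$, which singles out the TE-VIM. Its exponent $(2p+1)/\{p(p+2)\}$ is, for large $p$, almost twice that of any non-polynomial measure. We are not aware of earlier minimax rates for nonlinear integral functionals in multivariate isotonic regression.

In Section \ref{sec:method} we characterize the identified measures and construct estimators. Section \ref{sec:minimax} gives the minimax rates for trials and for observational studies. Section \ref{sec:related} discusses related work and relaxes monotonicity. Proofs are in the Appendix.

\section{Methodology}\label{sec:method}

\subsection{Motivating the estimand}

We observe i.i.d.\ copies of $\bm Z=(Y,A,\X)$, with $A\in\{0,1\}$ and $\X\in\mathbb R^p$. Let $\pi(\x)=E(A|\X=\x)$ and $\mu(a,\x)=E(Y|A=a,\X=\x)$, let $\|\cdot\|$ be the $L_2$ norm under the law of $\bm Z$, and note that $\tau_\emptyset=\tau$. Throughout we assume the following.
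\begin{enumerate}[label=(C\arabic*)]
\item The potential outcomes lie in $[0,1]$, consistency and conditional exchangeability hold, and $\kappa\leq\pi\leq1-\kappa$ for a constant $\kappa\in(0,1/4]$.
\end{enumerate}

Let $\ell(t,b)$ be the loss from taking action $b$ when $\Delta=t$. The action set is arbitrary. We suppose that $\ell$ is bounded and that the functions $\ell(\cdot,b)$ are equicontinuous on $[-1,1]$. The smallest expected loss when $\Delta$ has law $\nu$ is $H(\nu)=\inf_b\int\ell(t,b)\,\nu(dt)$, so the importance of $s$ under this loss is
\[
I_s^\ell=E\{H(\nu_{\X_{-s}})\}-E\{H(\nu_{\X})\},
\]
where $\nu_{\W}$ is the conditional law of $\Delta$ given $\W$. We call $I_s^\ell$ identified if it depends on the law of $(Y^0,Y^1,\X)$ only through those of $(Y^0,\X)$ and $(Y^1,\X)$, which are all that a trial reveals.

\begin{theorem}\label{thm:id}
Let $s$ be non-empty. Then $I_s^\ell$ is identified if and only if there is a convex Lipschitz function $\psi$ on $[-1,1]$ such that, under every law,
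\[
I_s^\ell=\Theta_s^\psi\equiv V_\emptyset-V_s,\qquad V_s\equiv E[\psi\{\tau_s(\X)\}].
\]
Every convex Lipschitz $\psi$ arises from some loss.
\end{theorem}

Squared error gives $\psi(t)=t^2$ and the TE-VIM. The loss $\ell(t,b)=-bt$, $b\in\{0,1\}$, gives $\psi(t)=\max(t,0)$. The resulting measure is the mean outcome lost when the optimal treatment rule (OTR) may not use $\X_s$, which is the OTR-VIM $\Gamma_s^*$ discussed by \citet{Hines}. Absolute error does not give an identified measure. To see why, let $\Delta$ equal $-1$ or $1/2$ with probabilities $1/3$ and $2/3$ in half of the population, and have the reflected law in the other half. The CATE is then zero, whereas the importance of the grouping variable is $1/6$.

An affine $\psi$ gives zero importance, and we exclude this case from now on.

\subsection{CATE estimation}

Our model places no smoothness condition on the CATE or on the marginal covariate distributions.
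\begin{enumerate}[label=(C\arabic*),start=2]
\item The covariates have continuous distribution functions $F_1,\dots,F_p$. The density of $(F_1(X_1),\dots,F_p(X_p))$ takes values in $[1/B,B]$ and is $B$-Lipschitz on $[0,1]^p$, for a constant $B\geq1$.
\item The functions $\tau$ and $\tau_s$ are nondecreasing in each argument.
\end{enumerate}
Both conditions are unaffected by strictly increasing transformations of the individual covariates. A covariate that is known to act in the opposite direction may be negated. Monotonicity of $\tau_s$ follows from that of $\tau$ when the covariates are independent. For polynomial $\psi$ it can be dropped altogether (Section \ref{sec:depart}).

As in the DR-learner \citep{Kennedy23}, we replace the ITE by the pseudo-outcome
\[
\hat\varphi(\bm z)=\{y-\hat\mu(a,\x)\}\frac{a-\hat\pi(\x)}{\hat\pi(\x)\{1-\hat\pi(\x)\}}+\hat\mu(1,\x)-\hat\mu(0,\x),
\]
with $\hat\mu\in[0,1]$ and $\hat\pi\in[\kappa,1-\kappa]$ fitted on separate data. We write $\varphi$ for the version with the true $\mu$ and $\pi$. Treating the fits as fixed, the bias of the pseudo-outcome is
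\begin{equation}\label{rho}
\rho\equiv E\big|E(\hat\varphi|\X)-\tau(\X)\big|\leq\kappa^{-1}\sum_{a=0}^1E\big|(\hat\pi-\pi)(\X)\,(\hat\mu-\mu)(a,\X)\big| .
\end{equation}
In a trial we take $\hat\pi=\pi$, so that $\rho=0$ for any $\hat\mu$.

It suffices to estimate $V_s$ for each $s$, including $s=\emptyset$. Put $\W=\X_{-s}$, padded with independent uniform variables if it has fewer than two coordinates, and let $d=\max(p-|s|,2)$ be its dimension. Write $g(\W)=\tau_s(\X)$. Let $w$ be the largest power of two not exceeding
\[
n^{-1/d}\quad(d\geq3),\qquad n^{-1/2}\log n\quad(d=2).
\]
We estimate $g$ by isotonic least squares regression of $\hat\varphi$ on $\W$, using a grid of mesh $w$ on the scale of ranks. This estimate $\hat g$ has MSE of order at most $w+\rho$ (Lemma \ref{lem:pilot}).

\subsection{Importance estimation}

\subsubsection{Polynomial measures}

Suppose that $\psi$ is a polynomial of degree $k$. Let $\mathcal Q$ be a partition into cells on each of which $\hat g$ takes a constant value $\hat g_Q$, and let $\hat p_Q$ estimate $p_Q=\Pr(\W\in Q)$. On independent data we compute
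\begin{equation}\label{est}
\hat V_s=\Pn\{\psi(\hat g)+\psi'(\hat g)(\hat\varphi-\hat g)\}
+\sum_{l=2}^k\sum_{Q\in\mathcal Q}\frac{\psi^{(l)}(\hat g_Q)}{l!\,\hat p_Q^{\,l-1}}\,
\Un\prod_{i=1}^l\{\hat\varphi(\bm Z_i)-\hat g_Q\}\I(\W_i\in Q),
\end{equation}
where $\Pn$ is the sample mean and $\Un$ averages over $l$-tuples of distinct observations. For $\psi(t)=t^2$, the first terms of $\hat V_\emptyset-\hat V_s$ form the estimator of \citet{Hines}. The remaining terms are higher-order corrections in the manner of \citet{Robins08}.

What is new is the choice of $\mathcal Q$. To motivate it, suppose that $g$ jumps across a surface. Cells of side $h$ leave a bias of order $h$. If they are used everywhere, the variance is of order $n^{-k}h^{-(k-1)d}$, and for $k=2$ the resulting rate is $n^{-2/(d+2)}$. But $\hat g$ locates the surface to within about $w$. Using small cells only there multiplies the variance by $w$, and balancing it against the squared bias gives \eqref{alpha}. In general $g$ has jumps of many sizes and $\hat g$ misplaces some of them, so the cell size must grow gradually with the distance from the places where $\hat g$ changes.

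We use half-open dyadic cubes in $[0,1)^d$. For a cube $R$ of side $r$, let $R^\pm=R\pm(r,\dots,r)$. Extend $\hat g$ by $-1$ at points with a negative coordinate, and by $+1$ at all other points outside $[0,1)^d$. With $\avg$ denoting a Lebesgue average, set
\[
\hat\omega_R=\avg_{R^+}\hat g-\avg_{R^-}\hat g\in[0,2].
\]
Let $R_m(\bm u)$ be the dyadic cube of side $2^mw\leq1$ that contains $\bm u$. For a power of two $h\leq w$, let $\sigma(\bm u)$ be the largest power of two not exceeding
\begin{equation}\label{sigma}
\min\Big[w,\ \min_{m\geq0}\ h\,2^{m/2}\big\{2/\hat\omega_{R_m(\bm u)}\big\}^{1/3}\Big].
\end{equation}
Then $h\leq\sigma\leq w$, and $\sigma$ is constant on each dyadic cube of side $w$. Cutting each such cube into cubes of side $\sigma$ defines $\mathcal Q$.

\subsubsection{General measures}

A convex Lipschitz function can be written as
\[
\psi(x)=\psi(-1)+\psi'(-1)(x+1)+\int\max(x-t,0)\,\psi''(dt),
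\]
where $\psi''$ is a finite measure on $(-1,1)$. Call a set $U$ an upper set if its indicator is nondecreasing, and let $\mathcal U$ contain the upper sets that are unions of dyadic cubes of side $w$. Since $\{g>t\}$ is an upper set, we estimate $V_s$ by
\begin{equation}\label{est2}
\tilde V_s=\psi(-1)+\psi'(-1)(\Pn\hat\varphi+1)+\int\max_{U\in\mathcal U}\Pn\{(\hat\varphi-t)\I(\W\in U)\}\,\psi''(dt).
\end{equation}

\subsubsection{Algorithms}

The data are divided into three parts, and within this section $n$ is the size of one part. Both estimators are finally truncated to $[\min\psi-1,\max\psi+1]$.

\medskip\noindent\textbf{Algorithm P: Polynomial $\psi$}
\begin{enumerate}[label=(\arabic*)]
\item If $d=k=2$, replace $k$ by $3$, so that $D\equiv(k-1)d\geq3$. Let $h$ be the largest power of two not exceeding $(wn^{-k})^{1/(D+2)}$.
\item On part 1, fit $\hat\mu$ and $\hat\pi$. Cut each coordinate of $\W$ at its empirical quantiles of order $h,2h,\dots$, and identify the resulting boxes with the dyadic cubes of side $h$.
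\item On part 2, let $\hat g$ minimize $\Pn(\hat\varphi-\gamma)^2$ over nondecreasing $\gamma$ with values in $[-1,1]$ that are constant on dyadic cubes of side $w$.
\item On part 2, form a histogram $\hat f$ on dyadic cubes with side of order $n^{-1/(d+2)}$, truncated below at $1/(2B)$. Put $\hat p_Q=\int_Q\hat f$.
\item Construct $\mathcal Q$ from \eqref{sigma}, and evaluate \eqref{est} on part 3.
\end{enumerate}

\noindent\textbf{Algorithm G: General $\psi$}
\begin{enumerate}[label=(\arabic*)]
\item Carry out Step 2 above with $h=w$.
\item Evaluate \eqref{est2} on part 3.
\end{enumerate}

Apart from the nuisance fits, both algorithms use the covariates only through their ranks.

\begin{theorem}\label{thm:upper}
Assume (C1) and (C2), and that $\tau_s$ is nondecreasing. The following hold with $C$ depending only on $p,\psi,B$ and $\kappa$.
\begin{enumerate}[label=(\roman*)]
\item If $\psi$ is a polynomial of degree $k$ and $d\geq3$, then $E|\hat V_s-V_s|\leq C\{n^{-\alpha(k,d)}+E\rho\}$.
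\item If $\psi$ is a polynomial and $d=2$, then $E|\hat V_s-V_s|\leq C(n^{-1/2}+E\rho)$. If also $\rho=o_P(n^{-1/2})$ and $\|\hat\varphi-\varphi\|=o_P(1)$, then
\[
\hat V_s-V_s=\Pn\{\psi(\tau_s)+\psi'(\tau_s)(\varphi-\tau_s)-V_s\}+o_P(n^{-1/2}).
\]
\item For every convex Lipschitz $\psi$, $E|\tilde V_s-V_s|\leq C(w+E\rho)$.
\end{enumerate}
\end{theorem}

Averaging over the three cyclic rotations of the parts gives the expansion in (ii) for the whole sample. When $p\leq2$ and $\psi(t)=t^2$, the estimator $\hat V_\emptyset-\hat V_s$ thus has the nonparametric efficient influence curve $(\varphi-\tau_s)^2-(\varphi-\tau)^2-\Theta_s$ found by \citet{Hines}, with no $n^{-1/4}$ condition on the CATE. For any $p$, part (ii) also gives Wald inference on the heterogeneity explained by one covariate or a pair of covariates, whenever this is non-zero and the corresponding CATE is monotone.

\section{Minimax rates}\label{sec:minimax}

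For an estimand $\theta$ and a model $\mathcal M$, let $\mathcal R_n(\theta,\mathcal M)=\inf_{\hat\theta}\sup_{P\in\mathcal M}E_P|\hat\theta-\theta(P)|$, where the infimum is over all estimators based on $n$ observations.

\subsection{Randomized trials}

Let $\mathcal M_{\rm rct}$ contain the laws that satisfy (C1)--(C3) and have a given constant propensity score. Our main result covers every identified measure.

\begin{theorem}\label{thm:main}
Let $p\geq3$, let $s$ be non-empty, and let $\psi$ be convex, Lipschitz and not affine.
\begin{enumerate}[label=(\roman*)]
\item If $\psi$ is a polynomial of degree $k$, then $\mathcal R_n(\Theta_s^\psi,\mathcal M_{\rm rct})\asymp n^{-\alpha(k,p)}$. In particular, for the TE-VIM and the VTE,
\[
\mathcal R_n(\Theta_s,\mathcal M_{\rm rct})\asymp n^{-(2p+1)/\{p(p+2)\}}.
\]
\item Otherwise $n^{-1/p-o(1)}\leq\mathcal R_n(\Theta_s^\psi,\mathcal M_{\rm rct})\leq Cn^{-1/p}$. For the OTR-VIM the lower bound improves to $cn^{-1/p}/\log n$.
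\end{enumerate}
The lower bounds hold even when $Y$ is binary, $\X$ is known to be uniform, and $\mu(0,\cdot)$ is a known constant.
\end{theorem}

\begin{table}[htb]
\caption{Minimax exponents in a randomized trial. Larger values mean faster rates.}
\label{tab}
\centering
\begin{tabular}{|l|l|l|l|}
\hline
Measure & $p=3$ & $p=5$ & $p=12$\\ \hline
TE-VIM & 0.467 & 0.314 & 0.149\\ \hline
Cubic $\psi$ & 0.417 & 0.267 & 0.119\\ \hline
Quartic $\psi$ & 0.394 & 0.247 & 0.107\\ \hline
Non-polynomial $\psi$, e.g.\ the OTR-VIM & 0.333 & 0.200 & 0.083\\ \hline
\end{tabular}
\end{table}

Theorems \ref{thm:id} and \ref{thm:main} together justify the use of squared error. In this model, every other loss gives a measure that is unidentified, is a multiple of the TE-VIM, or is harder to estimate by a power of $n$ (Table \ref{tab}). Smoothness of $\psi$ does not help: $\psi(t)=e^t$ has the same exponent as $\max(t,0)$. The bound for the OTR-VIM needs no margin condition.

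Theorems \ref{thm:upper} and \ref{thm:main} show that the TE-VIM is uniformly $n^{1/2}$-estimable in $\mathcal M_{\rm rct}$ if and only if $p\leq2$. This threshold cannot be read off from the rate at which the CATE is learned. A H\"older class with the same regression MSE, $n^{-1/p}$, allows the exponent $2/(p+1)$ for quadratic functionals, which is still $1/2$ at $p=3$.

The lower bound places a thin layer of randomly perturbed cells inside a jump of the CATE, and then hides the layer by moving it randomly on the scale $n^{-1/p}$. The data are informative only when $k$ observations fall in one cell, and even then the analyst does not know whether that cell belongs to the layer.

\subsection{Observational studies}

Let $\mathcal M_{\rm obs}$ contain the laws that satisfy (C1)--(C3) and for which $\pi$, $\mu(0,\cdot)$ and $\mu(1,\cdot)$ are nondecreasing but otherwise unknown.

\begin{theorem}\label{thm:obs}
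Let $p\geq3$. Let $\theta$ be the average treatment effect $E(\Delta)$, or any $\Theta_s^\psi$ as in Theorem \ref{thm:main}. Then
\[
n^{-1/p-o(1)}\leq\mathcal R_n(\theta,\mathcal M_{\rm obs})\leq Cn^{-1/p}.
\]
The lower bound holds even when $\X$ is known to be uniform.
\end{theorem}

Randomization therefore improves the exponent for polynomial measures, and for no other importance measure. For the average treatment effect, the upper bound is attained by augmented inverse propensity weighting with isotonic nuisance fits. No higher-order correction can improve its exponent, in contrast with the H\"older case \citep{Robins08}.

\section{Related work and extensions}\label{sec:related}

\subsection{Identification}

The mean of a function of both potential outcomes is known to be identified only under additive separability \citep{Chen}, and \citet{Koch} characterize the counterfactual losses for which risk differences between given rules are identified. Theorem \ref{thm:id} concerns minimized risks, which are nonlinear in the law. The description of information and of losses for a mean through convex functions goes back to \citet{DeGroot} and \citet{Savage}. \citet{Morz} study function-valued importance measures, which address testing rather than the estimation of $\Theta_s$.

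\subsection{Functionals and shape constraints}

Under H\"older smoothness, the rates for integral functionals are due to \citet{Bickel}, \citet{Birge} and \citet{KP}. There the quadratic and cubic functionals share one rate. They separate here because near a jump the error of an initial estimate is of order one, so its cube is no smaller than its square. \citet{Bala} show that first-order estimators are optimal when only the accuracy of an initial estimate is known. Data-dependent corrections are used by \citet{Cai}, through thresholding, and by \citet{Chern}, through learned directions. Our partition is a correction of this general kind, chosen in space.

\citet{Mukherjee} prove efficiency of plug-in estimators under monotonicity in one dimension. Multivariate monotone functions themselves are estimated by \citet{Han19}, \citet{Han21} and \citet{Biau}. Lemma \ref{lem:pilot} rests on the classical entropy bound for upper sets \citep{Dudley} and is not new. Our lower bounds use the antichain constructions of that literature and the moment matching of \citet{Lepski}. The additional ingredients are Lemma \ref{lem:part} and the random placement of the layer in Lemma \ref{lem:mix}.

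\subsection{Departures from monotonicity}\label{sec:depart}

Parts (i) and (ii) of Theorem \ref{thm:upper} continue to hold, after a small change to Algorithm P, if only $\tau_s(\x)+K\sum_{j\notin s}F_j(x_j)$ is nondecreasing for a known constant $K$. This allows the sum of a monotone function and any function that is Lipschitz on the rank scale. Under (C2), the property for $\tau$ implies it for every $\tau_s$. Thus Theorem \ref{thm:main}(i) holds for this larger class, with no separate assumption on $\tau_s$. See Appendix \ref{app:depart} for details.

\section{Conclusion}

We have described the loss-based measures of treatment effect variable importance that are identified, and found the minimax exponent of each when CATEs are monotone. In trials with three or more covariates the TE-VIM is strictly the easiest to estimate. Its optimal estimator uses the initial CATE estimate twice: to center the correction and to decide where to apply it.

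The results concern rates, and we have not studied finite-sample performance. They require the directions of monotonicity to be known. We have not determined the subpolynomial factors in Theorems \ref{thm:main}(ii) and \ref{thm:obs}, nor the least smoothness of the copula under which Theorem \ref{thm:main}(i) holds. Rough covariate densities are known to alter rates in related problems \citep{Aronow}.

\begin{thebibliography}{99}\small
\bibitem[Aronow and Lopatto(2026)]{Aronow} Aronow, P.~M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.
\bibitem[Balakrishnan et~al.(2023)]{Bala} Balakrishnan, S., Kennedy, E.~H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
\bibitem[Bernstein(1914)]{Bernstein} Bernstein, S. (1914). Sur la meilleure approximation de $|x|$ par des polynomes de degr\'es donn\'es. \emph{Acta Math.} 37.
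\bibitem[Biau(2026)]{Biau} Biau, G. (2026). Influence as soft sparsity: estimation of monotone functions on $\{0,1\}^d$. arXiv:2605.19648.
\bibitem[Bickel and Ritov(1988)]{Bickel} Bickel, P.~J. and Ritov, Y. (1988). Estimating integrated squared density derivatives. \emph{Sankhy\=a A} 50.
\bibitem[Birg\'e and Massart(1995)]{Birge} Birg\'e, L. and Massart, P. (1995). Estimation of integral functionals of a density. \emph{Ann. Statist.} 23.
\bibitem[Cai and Low(2005)]{Cai} Cai, T.~T. and Low, M.~G. (2005). Nonquadratic estimators of a quadratic functional. \emph{Ann. Statist.} 33.
\bibitem[Chen and Roth(2024)]{Chen} Chen, J. and Roth, J. (2024). Logs with zeros? Some problems and solutions. \emph{Q. J. Econ.} 139.
\bibitem[Chernozhukov and Shi(2026)]{Chern} Chernozhukov, V. and Shi, C. (2026). Pragmatic deeply debiased ML. arXiv:2611.33069.
\bibitem[DeGroot(1962)]{DeGroot} DeGroot, M.~H. (1962). Uncertainty, information, and sequential experiments. \emph{Ann. Math. Statist.} 33.
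\bibitem[Dudley(1999)]{Dudley} Dudley, R.~M. (1999). \emph{Uniform Central Limit Theorems}. Cambridge University Press.
\bibitem[Han(2021)]{Han21} Han, Q. (2021). Set structured global empirical risk minimizers are rate optimal in general dimensions. \emph{Ann. Statist.} 49.
\bibitem[Han et~al.(2019)]{Han19} Han, Q., Wang, T., Chatterjee, S. and Samworth, R.~J. (2019). Isotonic regression in general dimensions. \emph{Ann. Statist.} 47.
\bibitem[Hines et~al.(2022)]{Hines} Hines, O.~J., Diaz-Ordaz, K. and Vansteelandt, S. (2022). Variable importance measures for heterogeneous treatment effects. arXiv:2204.06030.
\bibitem[Hoeffding(1948)]{Hoeffding} Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19.
\bibitem[Kennedy(2023)]{Kennedy23} Kennedy, E.~H. (2023). Towards optimal doubly robust estimation of heterogeneous causal effects. \emph{Electron. J. Stat.} 17.
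\bibitem[Kennedy et~al.(2024)]{Kennedy24} Kennedy, E.~H., Balakrishnan, S., Robins, J.~M. and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. \emph{Ann. Statist.} 52.
\bibitem[Kerkyacharian and Picard(1996)]{KP} Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. \emph{Ann. Statist.} 24.
\bibitem[Koch and Imai(2025)]{Koch} Koch, B. and Imai, K. (2025). Statistical decision theory with counterfactual loss. arXiv preprint.
\bibitem[Lepski et~al.(1999)]{Lepski} Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113.
\bibitem[Levy et~al.(2021)]{Levy} Levy, J., van der Laan, M., Hubbard, A. and Pirracchio, R. (2021). A fundamental measure of treatment effect heterogeneity. \emph{J. Causal Inference} 9.
\bibitem[Liu and Neykov(2026)]{Liu} Liu, S. and Neykov, M. (2026). Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496.
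\bibitem[Morzywo{\l}ek et~al.(2025)]{Morz} Morzywo{\l}ek, P., Gilbert, P.~B. and Luedtke, A. (2025). Inference on variable importance for treatment effect heterogeneity: Shapley values and beyond. arXiv:2510.18843.
\bibitem[Mukherjee and Sen(2019)]{Mukherjee} Mukherjee, R. and Sen, B. (2019). On efficiency of the plug-in principle for estimating smooth integrated functionals of a nonincreasing density. \emph{Electron. J. Stat.} 13.
\bibitem[Robins et~al.(2008)]{Robins08} Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2.
\bibitem[Savage(1971)]{Savage} Savage, L.~J. (1971). Elicitation of personal probabilities and expectations. \emph{J. Amer. Statist. Assoc.} 66.
\bibitem[Williamson et~al.(2023)]{Williamson} Williamson, B.~D., Gilbert, P.~B., Simon, N.~R. and Carone, M. (2023). A general framework for inference on algorithm-agnostic variable importance. \emph{J. Amer. Statist. Assoc.} 118.
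\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:id}}

The quantity $\Theta_s^\psi$ is clearly identified. If $\psi'$ is a bounded subgradient, the loss $\ell(t,b)=-\psi(b)-\psi'(b)(t-b)$, $b\in[-1,1]$, has $H(\nu)=-\psi(\bar\nu)$, where $\bar\nu$ is the mean of $\nu$. So every $\psi$ arises.

Conversely, suppose that $I_s^\ell$ is identified. By the Arzel\`a--Ascoli theorem, $H$ is weakly continuous. Every law on $[-1,1]$ is that of an ITE, as one sees by taking $Y^1$ and $Y^0$ to be the positive and negative parts. Take $\X$ uniform on $[0,1]^p$, $j\in s$ and $\lambda\in(0,1)$. Let $\Delta$ have conditional law $\nu$ when $X_j\leq\lambda$, and $\nu'$ otherwise. Then $I_s^\ell$ equals
\[
J(\nu,\nu')=H\{\lambda\nu+(1-\lambda)\nu'\}-\lambda H(\nu)-(1-\lambda)H(\nu').
\]
Let $\beta_m$ be the law on $\{-1,1\}$ with mean $m$. We claim that $J(\nu,\nu')=J(\beta_{\bar\nu},\nu')$.

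First let $\nu$ be a strictly positive law on the grid $\{-N,\dots,N\}/N$, and measure outcomes in units of $1/N$. Then $\nu$ is the law of $Y^1-Y^0$ under a strictly positive joint law on $\{0,\dots,N\}^2$. Adding a small multiple of
\[
\delta_{(a,b)}+\delta_{(a+1,b+1)}-\delta_{(a+1,b)}-\delta_{(a,b+1)},\qquad 0\leq a,b<N,
\]
preserves both marginals. It changes $\nu$ by the same multiple of $2\delta_i-\delta_{i-1}-\delta_{i+1}$, where $i=b-a$. These $2N-1$ second differences span the signed measures on the grid with zero mass and zero first moment. By identification, $J(\cdot,\nu')$ is therefore locally constant on the convex set of strictly positive grid laws with mean $\bar\nu$. It is then constant on that set and on its closure, which contains $\beta_{\bar\nu}$. Strictly positive grid laws are weakly dense as $N$ varies, so the claim follows for all $\nu$. The same argument in the second variable gives $J(\nu,\nu')=J(\beta_{\bar\nu},\beta_{\bar\nu'})$.

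Put $\psi(m)=-H(\beta_m)$. This is a supremum of affine functions with bounded slopes, so it is convex and Lipschitz. Since $\beta_m$ is affine in $m$ and $\lambda$ was arbitrary, the last identity says that $T(\nu)=H(\nu)+\psi(\bar\nu)$ is affine in $\nu$. As $T$ is also continuous, $T(\nu)=\int T(\delta_t)\nu(dt)$. Hence $EH(\nu_{\W})=ET(\delta_\Delta)-E\psi\{E(\Delta|\W)\}$ for any $\W$, and the first term cancels in $I_s^\ell$. \qed

\section{Proof of Theorem \ref{thm:upper}}

Constants may change from line to line. Because the estimators are truncated, we may take $n$ large and discard events of probability $O(1/n)$. Put $\eta=n^{-1/(d+3)}$. The tuning of Algorithm P gives $h\leq w$ and $n^{1-k}wh^{-D}\asymp nh^2$. Moreover,
\begin{align}
d\geq3:&\quad h\asymp n^{-\alpha(k,d)}\geq n^{-7/15},\quad nw^d\asymp1,\quad \eta w\leq Ch;\label{t3}\\
d=2:&\quad cn^{-7/12}\leq h=o(n^{-1/2}),\quad nw^d\to\infty,\quad \eta w=o(n^{-1/2}).\label{t2}
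\end{align}
The last inequality in \eqref{t3} holds because $(d-1)/\{d(d+2)\}\leq1/(d+3)$.

\subsection{Reduction to the unit cube}

The true probability of each quantile interval in Step 2 has a $\mathrm{Beta}(m,n+1-m)$ law with $|m-nh|\leq2$. By Bernstein's inequality it lies in $[h(1-\eta),h(1+\eta)]$, except with probability $2\exp(-cnh\eta^2)$. Since $nh\eta^2\geq cn^{1/60}$, we may assume this for all intervals. From now on we condition on part 1.

Let $G_j$ be the piecewise linear increasing bijection of $[0,1]$ that sends the value of $F_j$ at the $i$th cut point to $ih$. The slopes of $G_j^{-1}$ are within $\eta$ of one, so $|G_j^{-1}(u)-u|\leq\eta$. Replace each $W_j$ by $G_j\{F_j(W_j)\}$. The new $\W$ is not observed, but its dyadic cube of side $h$ is, and the algorithms use nothing more. The function $g$ remains nondecreasing. The bounds in (C2) pass to marginals, so the density $f$ of the new $\W$ is uniformly within $C\eta$ of a $B$-Lipschitz function with values in $[1/B,B]$.

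The histogram bins have side $b\asymp n^{-1/(d+2)}\leq\eta$, and $nb^d\eta^2$ grows like a power of $n$. Another application of Bernstein's inequality lets us assume $\sup|\hat f-f|\leq C\eta$. Thus
\begin{equation}\label{phat}
p_Q\asymp|Q|,\qquad|p_Q/\hat p_Q-1|\leq C\eta\qquad(Q\in\mathcal Q),
\end{equation}
where $|Q|$ denotes volume. Finally, $\hat\varphi$ is bounded and $E|E(\hat\varphi|\W)-g(\W)|\leq\rho$.

We repeatedly use one geometric fact. A grid of $m^d$ cubes splits into at most $dm^{d-1}$ diagonals $R,R^+,R^{++},\dots$, and every point of $R^+$ dominates every point of $R$. Write $\omega_R=\sup_Rg-\inf_Rg$. Telescoping along diagonals shows that, for a dyadic cube $R$ of side $r$ and its dyadic subcubes $R'$ of side $t$,
\begin{equation}\label{tele}
\sum_{R'\subseteq R}\omega_{R'}\leq d\,(r/t)^{d-1}\omega_R .
\end{equation}

\subsection{The initial estimator, and part (iii)}

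\begin{lemma}\label{lem:pilot}
For bounded $\xi=\xi(\bm Z)$, $E\max_{U\in\mathcal U}|(\Pn-P)\{\xi\I(\W\in U)\}|\leq Cw$. Moreover $E\|\hat g-g\|^2\leq C(w+\rho)$.
\end{lemma}

\begin{proof}
For an upper set $U$, let $U_j$ be the union of the dyadic cubes of side $2^{-j}$ contained in $U$. This is again an upper set, and it determines $U_{j-1}$. On each diagonal at most one cube meets $U$ without being contained in it, so
\begin{equation}\label{inner}
|U\setminus U_j|\leq d2^{-j}.
\end{equation}
Every two-dimensional slice of an upper set in an $m^d$ grid is a staircase. So there are at most $\binom{2m}{m}^{m^{d-2}}\leq4^{m^{d-1}}$ such sets. Write $w=2^{-J}$, and decompose $U\in\mathcal U$ into $U_0$ and the sets $U_j\setminus U_{j-1}$, $1\leq j\leq J$. For $N$ uniformly bounded functions with variances at most $v$, Bernstein's inequality bounds the expected maximum of $|\Pn-P|$ by $C[\{v\log(2N)/n\}^{1/2}+\log(2N)/n]$. Summing over $j$ gives
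\[
C\sum_{j=0}^J\big\{2^{j(d-2)/2}n^{-1/2}+2^{j(d-1)}n^{-1}\big\}\leq Cw .
\]

Each candidate $\gamma$ in Step 3 has $\{\gamma>t\}\in\mathcal U$, and
\[
\gamma=-1+\int_{-1}^1\I(\gamma>t)\,dt,\qquad\gamma^2=1+\int_{-1}^12t\,\I(\gamma>t)\,dt .
\]
Hence $E\sup_\gamma|(\Pn-P)(2\hat\varphi\gamma-\gamma^2)|\leq Cw$. Also $P(2\hat\varphi\gamma-\gamma^2)$ is within $2\rho$ of $\|g\|^2-\|g-\gamma\|^2$. By \eqref{tele}, the candidate that equals $\inf_Rg$ on each cube $R$ of side $w$ has $\|g-\gamma\|^2\leq Cw$. Since $\hat g$ maximizes $\Pn(2\hat\varphi\gamma-\gamma^2)$, the second claim follows.
\end{proof}

Applying \eqref{inner} to $\{g>t\}$ shows that $\max_{U\in\mathcal U}E\{(g-t)\I(\W\in U)\}$ is within $Cw$ of $E\max(g-t,0)$. By the first claim of the lemma, the maximum in \eqref{est2} estimates it with mean absolute error at most $C(w+\rho)$, uniformly in $t$. Integrating against $\psi''$ proves part (iii).

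\subsection{The partition}

The next lemma is deterministic. It uses only the monotonicity of $\hat g$ and its integrated squared error.

\begin{lemma}\label{lem:part}
Let $g,\hat g:[0,1)^d\to[-1,1]$ be nondecreasing, and put $\epsilon^2=\int(\hat g-g)^2$. Let $\bar g$ equal $\avg_Qg$ on each $Q\in\mathcal Q$. Then, for $D\geq3$,
\[
\int\sigma^{-D}\leq C(w^{-D}+wh^{-D}),\qquad\int(g-\bar g)^2\leq Ch(1+\epsilon^2/w).
\]
\end{lemma}

\begin{proof}
Put $r_m=2^mw$. Along one diagonal the $\hat\omega_R$ sum to at most $4$, so $\int\hat\omega_{R_m(\bm u)}\,d\bm u\leq4dr_m$. Also $(\hat\omega_R/2)^{D/3}\leq\hat\omega_R/2$. Hence \eqref{sigma} gives
\[
\int\sigma^{-D}\leq2^D\Big(w^{-D}+h^{-D}\sum_{m\geq0}2^{-3m/2}\,2d\,r_m\Big),
\]
which proves the first bound.

For the second, let $R$ be a dyadic cube of side $r\geq w$, and put $t=\max_R\sigma$. Within $R$, the partition $\mathcal Q$ refines the partition into cubes $R'$ of side $t$. So by \eqref{tele},
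\begin{equation}\label{local}
\int_R(g-\bar g)^2\leq\sum_{R'\subseteq R}\omega_{R'}^2t^d\leq d\,\omega_R^2\,r^{d-1}\max_R\sigma .
\end{equation}

Call $R$ good if $\hat\omega_R\geq\omega_R/2$, and bad otherwise. The unit cube is good, since it has $\hat\omega_R=2$. Every point therefore lies in a good cube of side $w$, or in a bad cube of some side $r_m$ whose parent is good. In the first case, $\sigma\leq h(4/\omega_R)^{1/3}$ on $R$. In the second, the parent has $\hat\omega\geq\omega_R/2$, so $\sigma\leq h2^{(m+1)/2}(4/\omega_R)^{1/3}$ on $R$. Cubes with $\omega_R=0$ contribute nothing. Thus \eqref{local} gives
\begin{equation}\label{split}
\int(g-\bar g)^2\leq Ch\sum_{R\text{ of side }w}\omega_R^{5/3}w^{d-1}+Ch\sum_{m\geq0}2^{m/2}\sum_{\text{bad }R\text{ of side }r_m}\omega_R^{5/3}r_m^{d-1}.
\end{equation}
By \eqref{tele}, $\sum_R\omega_Rr^{d-1}\leq2d$ over all cubes of any one side $r$. So the first term is at most $Ch$.

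To bound the second term, extend $g$ outside the unit cube in the same way as $\hat g$. The extension is nondecreasing. Put $e_R=|\avg_R(\hat g-g)|$, which vanishes for cubes outside the unit cube. Then
\[
\omega_R\leq\avg_{R^+}g-\avg_{R^-}g\leq\hat\omega_R+e_{R^+}+e_{R^-}.
\]
A bad cube therefore has $\omega_R\leq2(e_{R^+}+e_{R^-})$. Jensen's inequality gives $\sum_Re_R^2r^d\leq\epsilon^2$ over cubes of side $r$, and so $\sum_{\text{bad}}\omega_R^2r^{d-1}\leq16\epsilon^2/r$. By H\"older's inequality,
\[
\sum_{\text{bad}}\omega_R^{5/3}r^{d-1}\leq\Big(\sum\omega_Rr^{d-1}\Big)^{1/3}\Big(\sum_{\text{bad}}\omega_R^2r^{d-1}\Big)^{2/3}\leq C(\epsilon^2/r)^{2/3}.
\]
The second term of \eqref{split} is thus at most $Ch(\epsilon^2/w)^{2/3}\sum_m2^{-m/6}\leq Ch(1+\epsilon^2/w)$.
\end{proof}

\subsection{The bias term}

Condition also on part 2, and consider \eqref{est} before truncation. Put $g_Q=E(g|\W\in Q)$, $\gamma_Q=E(\hat\varphi|\W\in Q)$ and $b_Q=\gamma_Q-\hat g_Q$. These are bounded, and
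\[
\sum_Qp_Q|\gamma_Q-g_Q|\leq\rho,\qquad\sum_Qp_Qb_Q^2\leq C(\epsilon^2+\rho).
\]
The conditional mean of \eqref{est} is
\[
\sum_Qp_Q\Big\{\psi(\hat g_Q)+\psi'(\hat g_Q)b_Q+\sum_{l=2}^k\frac{\psi^{(l)}(\hat g_Q)}{l!}\,b_Q^l\Big(\frac{p_Q}{\hat p_Q}\Big)^{l-1}\Big\}.
\]
Taylor's formula is exact for $\psi$, so by \eqref{phat} this is within $C\eta(\epsilon^2+\rho)$ of $\sum_Qp_Q\psi(\gamma_Q)$. The latter is within $C\rho$ of $\sum_Qp_Q\psi(g_Q)$. Finally, expand $\psi(g)$ about $g_Q$ on each cell. The linear term has mean zero, so
\[
\Big|V_s-\sum_Qp_Q\psi(g_Q)\Big|\leq C\sum_Q\int_Q(g-g_Q)^2f\leq C\int(g-\bar g)^2 .
\]
By Lemma \ref{lem:part}, the conditional bias is at most $C\{h(1+\epsilon^2/w)+\eta\epsilon^2+\rho\}$. Averaging over part 2, and using Lemma \ref{lem:pilot} and $h\leq w$, bounds its mean absolute value by
\begin{equation}\label{bias}
C(h+\eta w+\rho).
\end{equation}

\subsection{The variance term, and parts (i) and (ii)}

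The term of order $l$ in \eqref{est} is a U-statistic with kernel $\sum_Qa_Q\prod_{i\leq l}\xi_Q(\bm Z_i)$. Here $\xi_Q=(\hat\varphi-\hat g_Q)\I(\W\in Q)$ and $|a_Q|\leq Cp_Q^{1-l}$. Integrating out all but $t$ arguments gives $\sum_Qa_Q(p_Qb_Q)^{l-t}\prod_{i\leq t}\xi_Q(\bm Z_i)$. The summands have disjoint supports, so the second moment of this function satisfies
\[
\zeta_t\leq C\sum_Qp_Q^{2-t}b_Q^{2(l-t)} .
\]
The variance of the U-statistic is at most $C\sum_{t=1}^ln^{-t}\zeta_t$ \citep{Hoeffding}. As $l\geq2$, we have $\zeta_1\leq C(\epsilon^2+\rho)$. For $t\geq2$, Jensen's inequality gives
\[
n^{-t}\zeta_t\leq\frac Cn\int(n\sigma^d)^{1-t}\leq\frac Cn\,S^{(t-1)/(k-1)},\qquad S\equiv\int(n\sigma^d)^{1-k}.
\]
By Lemma \ref{lem:part}, $S\leq C\{(nw^d)^{1-k}+nh^2\}$. The first term of \eqref{est} has variance at most $C/n$.

If $d\geq3$, then \eqref{t3} shows that the total conditional variance is at most $Ch^2$, and that \eqref{bias} is at most $C(h+\rho)$. This proves (i).

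If $d=2$, then \eqref{t2} shows that $S\to0$ and that \eqref{bias} is $o(n^{-1/2})+C\rho$. This proves the risk bound in (ii). Under the further conditions there, $\epsilon^2+\rho=o_P(1)$. So the bias and the centered higher-order terms are all $o_P(n^{-1/2})$. The summand in the first term of \eqref{est} converges in $L_2$, in probability, to $\psi(g)+\psi'(g)(\varphi-g)$. Chebyshev's inequality, conditional on parts 1 and 2, then gives the expansion. Truncation is inactive with probability tending to one. \qed

\subsection{Departures from monotonicity}\label{app:depart}

Under the condition of Section \ref{sec:depart}, $g+\lambda$ is nondecreasing in the grid coordinates, where $\lambda(\bm u)=2K\sum_ju_j$. Let $\lambda_w$ be the value of $\lambda$ at the lower corner of each dyadic cube of side $w$. Carry out Step 3 with response $(\hat\varphi+\lambda_w)/(1+2Kd)$, and build $\mathcal Q$ from this fit. Then undo the scaling and subtract $\lambda_w$ to obtain $\hat g$. Since $|\lambda-\lambda_w|\leq Cw$, Lemma \ref{lem:pilot} still gives MSE at most $C(w+\rho)$. Lemma \ref{lem:part} bounds the approximation error of $g+\lambda$ on $\mathcal Q$, and that of $\lambda$ is at most $Cw^2\leq Ch$. The rest of the proof is unchanged.

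To pass from $\tau$ to $\tau_s$, work on the rank scale. By (C2), the conditional density $c(\bm v|\bm u)$ of the withheld covariates given the retained ones is Lipschitz in $\bm u$. So for $\bm u'\geq\bm u$,
\[
\tau_s(\bm u')-\tau_s(\bm u)\geq-K\|\bm u'-\bm u\|_1+\int\tau(\bm v,\bm u)\{c(\bm v|\bm u')-c(\bm v|\bm u)\}\,d\bm v\geq-(K+C)\|\bm u'-\bm u\|_1 .
\]

\section{Lower bounds}

\subsection{Two mixtures}

Let $q_\vartheta$, $\vartheta\in[0,1]$, be probability mass functions on $\{0,1\}^2$ that are affine in $\vartheta$ and bounded below by $\kappa_0>0$. For nondecreasing $G:[0,1)^p\to[0,1]$, let $P_G$ be the law under which $\X$ is uniform and $(A,Y)$ given $\X$ has mass function $q_{G(\X)}$. Fix $k\geq2$ and two laws $\nu_0,\nu_1$ on $[0,1]$ whose moments agree up to order $k-1$.

We define two priors on $G$. Put $M=\lceil n^{1/p}\rceil$ and divide the cube into blocks indexed by $\{0,\dots,M-1\}^p$. A block is active if its indices sum to $M-1$. Set $G=0$ on blocks with a smaller sum, and $G=1$ on blocks with a larger sum. Divide each active block into cells indexed by $\{0,\dots,L-1\}^p$. Independently for each active block, draw a level uniformly from $\{0,\dots,L-1\}$. The cells whose indices sum to that level form the layer of the block. Set $G=0$ on cells with a smaller sum, and $G=1$ on cells with a larger sum. Under prior $j$, the values on the layer cells are drawn independently from $\nu_j$.

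Every such $G$ is nondecreasing, because the index sum increases strictly when one moves upwards to a different block, or to a different cell of the same block. Let $\bar v$ be the expected total volume of the layers. There are $\binom{M+p-2}{p-1}\leq M^{p-1}$ active blocks, and a layer has $L^{-1}\binom{L+p-1}{p}$ cells on average. Hence $\bar v\geq c/(ML)$.

\begin{lemma}\label{lem:mix}
The integer $L$ can be chosen so that $\bar v\geq cn^{-\alpha(k,p)}$ and the following holds. Let $\theta$ satisfy $|\theta(P_G)-\theta(P_{G'})|\leq C_1\int|G-G'|$, and let $m_j$ be its mean under prior $j$. Then every estimator satisfies
\[
\sup_GE_{P_G}|\hat\theta-\theta(P_G)|\geq|m_1-m_0|/4-C_1n^{-1/2}.
\]
The constant $c$ depends only on $p$ and $\kappa_0$, and not on $k$.
\end{lemma}

\begin{proof}
The covariates have the same law under both mixtures. Given the covariates, the pairs $(A,Y)$ in different blocks are independent, and those in inactive blocks have the same law under both.

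Consider an active block that contains $N$ observations. Under mixture $j$, their pairs have mass function $f_j=L^{-1}\sum_if_{j,i}$, where $f_{j,i}$ is the mass function given level $i$. Each $f_{j,i}$ is a product over cells. A layer cell with $t$ observations contributes the $\nu_j$-integral of a polynomial in $\vartheta$ of degree at most $t$. So $f_{0,i}=f_{1,i}$ unless some cell of level $i$ contains at least $k$ observations, and there are at most $N$ such levels. Let $\mathcal E$ be the event that some cell of the block contains at least $k$ observations. Then $\sum|f_1-f_0|\leq(2N/L)\I(\mathcal E)$. Since $f_0\geq\kappa_0^N$,
\[
\mathrm{KL}(f_1,f_0)\leq\sum\frac{(f_1-f_0)^2}{f_0}\leq4N^2\kappa_0^{-N}L^{-2}\,\I(\mathcal E).
\]
With $D=(k-1)p$, we have $\Pr(\mathcal E|N)\leq\binom NkL^{-D}\leq2^NL^{-D}$. Also $N^2\leq4^N$, and $N$ is binomial with mean at most one, so $Ez^N\leq e^z$ for $z\geq1$. The expected divergence in the block is therefore at most $C_0L^{-D-2}$, where $C_0=4e^{8/\kappa_0}$.

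Summing over blocks, the divergence between the two mixtures is at most $C_0M^{p-1}L^{-D-2}$. Take $L=\lceil(2C_0M^{p-1})^{1/(D+2)}\rceil$. By Pinsker's inequality, the total variation distance is at most $1/2$. Also $ML\leq CM^{1+(p-1)/(D+2)}\leq Cn^{\alpha(k,p)}$, which gives the bound on $\bar v$.

Write $E_j$ for expectation under mixture $j$. The bound on total variation gives
\[
E_0|\hat\theta-m_0|+E_1|\hat\theta-m_1|\geq|m_1-m_0|/2 .
\]
Redrawing one block changes $\theta$ by at most $C_1M^{-p}$. By the Efron--Stein inequality, the variance of $\theta$ under either prior is at most $C_1^2M^{-p-1}\leq C_1^2/n$. The triangle inequality completes the proof.
\end{proof}

If $\theta(P_G)=\int\Phi\{G(\x)\}\,d\x$, then
\begin{equation}\label{gap}
m_1-m_0=\bar v\int\Phi\,d(\nu_1-\nu_0).
\end{equation}
We choose $\nu_0$ and $\nu_1$ by duality. Let $\mathcal S$ be a finite-dimensional subspace of $C[0,1]$ that contains the constants, and let $\Phi$ be at uniform distance $e>0$ from $\mathcal S$. The Hahn--Banach and Riesz theorems give a signed measure of total mass one in absolute value that annihilates $\mathcal S$ and integrates $\Phi$ to $e$. Doubling its positive and negative parts gives laws $\nu_1,\nu_0$ that agree on $\mathcal S$ and have $\int\Phi\,d(\nu_1-\nu_0)=2e$.

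\subsection{Proof of Theorem \ref{thm:main}}

The exponent $\alpha(k,d)$ is strictly decreasing in $d$, and $\alpha(k,3)<1/2$. The upper bounds therefore follow from Theorem \ref{thm:upper} with $\rho=0$, applied to $V_\emptyset$ and $V_s$.

Suppose that $\psi$ is not a polynomial of degree less than $k$. Polynomials that agree on overlapping intervals coincide. So there is an interval $[a_0,a_1]\subset(-1,1)$, of length less than one, on which $\psi$ is at uniform distance $e_k>0$ from all such polynomials. Choose $m\in(0,1)$ with $[m+a_0,m+a_1]\subset(0,1)$. Define $q_\vartheta$ by the given propensity score together with
\[
\Pr(Y=1|A=0)=m,\qquad\Pr(Y=1|A=1)=m+a_0+(a_1-a_0)\vartheta .
\]
Under $P_G$, the CATE is $\tau=a_0+(a_1-a_0)G$. The covariates are independent, so $\tau_s$ is also nondecreasing and $P_G\in\mathcal M_{\rm rct}$. Take $\mathcal S$ to be the polynomials of degree less than $k$. Lemma \ref{lem:mix} and \eqref{gap} show that the minimax risk for $V_\emptyset$ over these laws is at least
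\begin{equation}\label{lowV}
c\,e_kn^{-\alpha(k,p)}-Cn^{-1/2}.
\end{equation}

Adding an estimator of $V_s$ to an estimator of $\Theta_s^\psi$ gives an estimator of $V_\emptyset$. So the minimax risk for $\Theta_s^\psi$ is at least \eqref{lowV} minus the bound of Theorem \ref{thm:upper} for $V_s$, in which $d<p$.

For a polynomial of degree $k$, that bound is $o(n^{-\alpha(k,p)})$, which proves (i). For any other $\psi$, it is $O(n^{-1/(p-1)}\log n)$, while \eqref{lowV} holds for every $k$. Since $\alpha(k,p)$ decreases to $1/p$ as $k$ grows, the first claim of (ii) follows.

For the OTR-VIM, use the interval $[-1/4,1/4]$ for every $k$. The uniform distance on $[-1,1]$ from $|x|$ to the polynomials of degree less than $k$ is at least $c/k$ \citep{Bernstein}, so $e_k\geq c/k$. Taking $k=\lceil\log n\rceil$ gives $n^{-\alpha(k,p)}\geq cn^{-1/p}$, and the last claim follows. \qed

\subsection{Proof of Theorem \ref{thm:obs}}

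For the upper bound, use half of part 1 to form a $p$-dimensional rank grid. On the other half, fit $\pi$ by the isotonic least squares of Step 3, and fit $\mu(a,\cdot)$ in the same way with weights $\I(A=a)$. Truncate the fits to their permitted ranges. The proof of Lemma \ref{lem:pilot} applies, with $\xi$ equal to $1$, $\I(A=a)$ or $Y\I(A=a)$. By positivity, each fit has MSE at most $Cn^{-1/p}$. The Cauchy--Schwarz inequality in \eqref{rho} gives $E\rho\leq Cn^{-1/p}$. Theorem \ref{thm:upper}(iii) now covers $\Theta_s^\psi$, and $\Pn\hat\varphi$ estimates $E(\Delta)$ with error at most $E\rho+Cn^{-1/2}$.

For the lower bound with non-polynomial $\psi$, the laws in the proof of Theorem \ref{thm:main}, with propensity score $1/2$, already belong to $\mathcal M_{\rm obs}$. For the remaining cases, define $q_\vartheta$ by
\[
\Pr(A=1)=\frac{1+\vartheta}4,\qquad\Pr(Y=1|A=0)=\frac12,\qquad\Pr(Y=1|A=1)=\frac12+T(\vartheta),
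\]
where $T(\vartheta)=1/4-1/\{2(1+\vartheta)\}$. All four joint probabilities are affine in $\vartheta$ and at least $1/16$. The three displayed probabilities are nondecreasing in $\vartheta$. Hence $P_G\in\mathcal M_{\rm obs}$, with $\tau=T(G)$.

The average treatment effect is $\int T(G)$, and $T$ is not a polynomial. For every $k$, Lemma \ref{lem:mix} and \eqref{gap} give the lower bound $c_kn^{-\alpha(k,p)}$ for large $n$, as required.

Finally, let $\psi$ be a polynomial of degree at least two, and fix any $k\geq2$. The rational function $\psi\circ T$ has a pole of order at least two at $-1$. It therefore lies outside the span $\mathcal S$ of $1,\vartheta,\dots,\vartheta^{k-1}$ and $T$. Choose $\nu_0,\nu_1$ for this $\mathcal S$. By \eqref{gap}, the prior means of $V_\emptyset$ differ by $c_k\bar v$.

It remains to compare the prior means of $V_s$. Condition on the levels. Because $\nu_0$ and $\nu_1$ agree on $T$, the value $\tau_s(\x)$ has the same conditional mean under both priors. A line parallel to a coordinate axis meets at most one active block, and at most one layer cell within it. So $\tau_s(\x)$ is within $1/(ML)$ of its conditional mean. A second-order expansion of $\psi$ shows that the prior means of $V_s$ differ by at most $C(ML)^{-2}=o(\bar v)$. Lemma \ref{lem:mix}, applied to $\Theta_s^\psi$, gives the lower bound $c_kn^{-\alpha(k,p)}$ for large $n$. Since $k$ was arbitrary, the result follows. \qed

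\end{document}
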